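\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\scal}[1]{\langle #1 \rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Post}{Post}
\DeclareMathOperator{\rat}{rat}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Span}{span}

\usepackage{hyperref}

\begin{document}

\title{On the existence of polyhedral invariants in loop-free polynomial code over the reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For programs with real variables and polynomial guards, one can decide whether convex polyhedra suffice for a safety proof if the number of constraints is bounded at every control location.
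With no bound, the problem is undecidable.
We ask at which locations the bound is needed.
The question arises even for code without loops, since a curved set may have no smallest enclosing polyhedron.

We show that, for polyhedra with real coefficients, a bound at one location on each cycle of the control flow graph gives decidability, and that no cycle between the initial and the bad location can be exempted.
For loop-free code with no bound at all, the problem is decidable even if the coefficients must be rational.
In particular, one can decide whether some convex polyhedron, or some rational one, contains a given semialgebraic set and avoids another.
\end{abstract}

\section{Introduction}
A safety proof in the domain of \emph{convex polyhedra}~\cite{CH78} attaches finitely many linear inequalities to each control location of a program.
They must hold initially, be carried along by the transitions, and be unsatisfiable at the ``bad'' location.
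Monniaux~\cite{Mon19} studied whether the existence of such a proof can be decided, and obtained two results for programs with polynomial guards.
If the variables are real and the number of constraints of every polyhedron is bounded in advance, the problem is a sentence in the theory of the reals, hence decidable.
Without a bound it is undecidable: a loop steps along a parabola, and the invariant needs a new vertex at each step.

The negative side has progressed since.
Fijalkow et al.~\cite{FLOOPW25} proved undecidability for unguarded affine programs when the invariants are unions of polyhedra, along with decidability for closed unions and a single unguarded affine loop.
Monniaux~\cite{Mon26} recently removed the nonlinear guard from his reduction.
On the positive side, as far as we know, decision procedures for polynomial guards still need the size of the invariant to be fixed at every location that carries a polyhedron.
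Yet the undecidability proofs only use an unbounded number of constraints \emph{inside a loop}.
This suggests a question: at which locations must one bound the number of constraints?
In particular, is the problem decidable for code with no loop?

For linear transitions, loop-free code poses no difficulty.
The closed convex hull of a finite union of polyhedra is a polyhedron, so forward propagation computes the strongest polyhedral invariant.
With polynomial guards there may be no strongest invariant, as no polygon is smallest among those containing a disc.
A safe loop-free program may have no polyhedral proof, and when it has one, the number of constraints needed is not bounded in terms of the graph, the dimension and the degrees.
Composing the transitions between loop heads, as constraint-based methods do~\cite{CSS03}, therefore changes the problem: the intermediate polyhedra need not exist.

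The simplest instance is geometric.
Given semialgebraic sets $A$ and $B$, is there a convex polyhedron that contains $A$ and avoids $B$?
We have not found a decision procedure even for this case.
The closest results we know of decide whether a semialgebraic set is itself semilinear~\cite{DGVV99}, and whether two semialgebraic sets are generically separated by a single polynomial of unspecified degree~\cite{AAB99}.
Work on separation by one hyperplane~\cite{SS25}, or by a polytope with a given number of vertices~\cite{DHM19}, concerns a fixed number of unknowns.

We answer the question for arbitrary semialgebraic transitions over real variables.%
\footnote{If the variables range over $\ZZ$ or $\QQ$, a single edge with a polynomial guard already expresses Hilbert's tenth problem over that ring. We thus keep real variables, as in the decidability result of~\cite{Mon19}, also when the coefficients of the invariant are rational.}
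In Section~\ref{sec:sep} we eliminate the quantifier ``there exist finitely many constraints'' in favor of a first-order formula.
In Section~\ref{sec:loops} we deduce that, with real coefficients, it is enough to bound the number of constraints on a set of locations meeting every cycle.
Monniaux's reduction shows that this condition is exact for graphs without useless locations.
Section~\ref{sec:rat} deals with rational coefficients, which are those used by analyzers.
The sets of provable constraints are then no longer semialgebraic, but the loop-free problem remains decidable.
Bounds have the opposite effect there: limiting the number of constraints makes rational separation at least as hard as Hilbert's tenth problem over~$\QQ$.

\section{Decidability of separation by a convex polyhedron}
\label{sec:sep}

A set is \emph{semialgebraic} if it is defined by a first-order formula of the ordered field $\RR$ with real algebraic coefficients.
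Such sets are given and computed as formulas, and sentences of this language are decidable~\cite{Tar51}.

Let $n \geq 1$ and $m = n+1$.
A \emph{form} is a vector $g \in \RR^m$, seen as the affine function $g(x) = \scal{g,(1,x)}$ on $\RR^n$.
A finite set $\Gamma$ of forms defines the \emph{polyhedron}
\[ P(\Gamma) = \{ x \in \RR^n \mid \forall g \in \Gamma ~ g(x) \geq 0 \}, \]
with $|\Gamma|$ constraints.
Polyhedra are thus closed and convex, and may be empty or unbounded.

\begin{definition}[Polyhedral separating invariant, after~\cite{Mon19}]
A \emph{program} consists of a finite directed graph $G$ with an initial location $c_0$ and a bad location $c_f \neq c_0$, a semialgebraic initial set $X_{c_0} \subseteq \RR^n$, and a semialgebraic relation $\tau_{j,k} \subseteq \RR^n \times \RR^n$ for each edge $j \to k$.
We put $X_k = \emptyset$ for $k \neq c_0$.

Let $\KK$ be $\RR$ or $\QQ$.
A \emph{separating invariant over $\KK$} labels each location $k$ with a polyhedron $I(k) = P(\Gamma_k)$, where $\Gamma_k \subseteq \KK^m$, so that $I(c_f) = \emptyset$, $X_k \subseteq I(k)$ for all $k$, and $\tau_{j,k}(I(j)) \subseteq I(k)$ for all edges $j \to k$.
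\end{definition}

A set \emph{separates} $A$ from $B$ if it contains $A$ and is disjoint from $B$.
Separation by a polyhedron is the case of a single edge $c_0 \to c_f$, with initial set $A$ and relation $B \times \RR^n$.

\begin{remark}\label{rem:examples}
Two examples in the plane show the difficulties.

Let $A$ be the unit disc and $B$ the circle $x^2+y^2 = 1+4^{-b}$.
A constraint valid on $A$ removes from $B$ an arc of angle at most $2\arctan 2^{-b}$.
Separating polygons exist, but all have at least $\pi 2^b$ constraints.

Now let $A = \{ y \geq x^2,\ |x| \leq 1 \}$.
The half-plane $y \geq 0$ separates $A$ from $\{y < -x^4\}$.
The set $\{y < x^3\}$ is also disjoint from $A$, and has the same tangent cone at the origin as $\{y < -x^4\}$, but no polyhedron separates $A$ from it.
Indeed, the only nontrivial constraint valid on $A$ and active at the origin is $y \geq 0$, so any polyhedron containing $A$ contains $(x,x^3/2)$ for small $x>0$.
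\end{remark}

We therefore record the successive directions along which a set approaches a point, possibly at infinity.
The device is classical: orthonormal tuples describe the prime ideals of free vector lattices~\cite{Pan99}, and serve as higher-order tangents in~\cite{Cab14}.
Lemma~\ref{lem:flag} is a version of that description, proved here for completeness.

\begin{definition}[Flags]
A \emph{flag} is an orthonormal sequence $v = (v_1,\dots,v_r)$ in $\RR^m$, with $1 \leq r \leq m$.
For $\varepsilon > 0$, let $N_\varepsilon(v)$ be the set of $x \in \RR^n$ such that
\[ (1,x) = \lambda_1 v_1 + \dots + \lambda_r v_r \quad\text{with all } \lambda_i > 0 \text{ and } \lambda_{i+1} \leq \varepsilon\lambda_i \text{ for } i<r. \]
The flag is \emph{adherent} to $B \subseteq \RR^n$ if $B$ meets $N_\varepsilon(v)$ for all $\varepsilon > 0$.

For a form $g$, let $\sgn_v(g)$ be the sign of the first nonzero term of $\scal{g,v_1},\dots,\scal{g,v_r}$, or $0$ if there is none.
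We say that $g$ \emph{cuts} $v$ if $\sgn_v(g) < 0$.
\end{definition}

In the second example, the points $(1,x,x^3/2)$ show that the standard basis of $\RR^3$ is adherent to $\{y<x^3\}$.
No form that is nonnegative on $A$ cuts it.

\begin{lemma}\label{lem:flag}
\textup{(a)} For any flag $v$ and form $g$, the sign of $g$ on $N_\varepsilon(v)$ is constantly $\sgn_v(g)$ when $\varepsilon$ is small enough.

\textup{(b)} For any ultrafilter $\calU$ on $\RR^n$, there is a flag $v$ such that $N_\varepsilon(v) \in \calU$ for all $\varepsilon>0$.
\end{lemma}

\begin{proof}
(a) If all $\scal{g,v_i}$ vanish, then $g$ vanishes on $N_\varepsilon(v)$.
Otherwise let $\scal{g,v_j}$ be the first nonzero one.
For $\varepsilon \leq 1$ and $x \in N_\varepsilon(v)$, the number $g(x)/\lambda_j$ differs from it by at most $m\varepsilon\|g\|$.

(b) Limits and ``almost everywhere'' refer to $\calU$.
Let $z_1(x) = (1,x)$.
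Suppose that $z_i$ is orthogonal to $v_1,\dots,v_{i-1}$ and nonzero almost everywhere.
By compactness of the sphere, $z_i/\|z_i\|$ has a limit $v_i$, a unit vector orthogonal to $v_1,\dots,v_{i-1}$.
Put $\lambda_i = \scal{z_i,v_i}$ and $z_{i+1} = z_i - \lambda_i v_i$.
Then $z_{i+1}$ is orthogonal to $v_1,\dots,v_i$, and we have $\lambda_i/\|z_i\| \to 1$ and $\|z_{i+1}\|/\|z_i\| \to 0$.

If $z_{i+1}$ is zero almost everywhere, stop with $r=i$; this happens at the latest for $i=m$.
Otherwise it is nonzero almost everywhere, and we continue.
In the end, $(1,x) = \sum_i \lambda_i v_i$ with all $\lambda_i>0$ almost everywhere.
Since $\lambda_{i+1} \leq \|z_{i+1}\|$, the ratios $\lambda_{i+1}/\lambda_i$ tend to~$0$.
\end{proof}

We say that a set $C$ of forms \emph{excludes} $B$ if $P(\Gamma) \cap B = \emptyset$ for some \emph{finite} $\Gamma \subseteq C$.

\begin{theorem}\label{th:criterion}
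Let $C \subseteq \RR^m$ and $B \subseteq \RR^n$ be arbitrary sets.
Then $C$ excludes $B$ if and only if every flag adherent to $B$ is cut by some form in $C$.
This is a first-order property of $C$ and $B$.

In particular, given semialgebraic sets $A$ and $B$, one can decide whether a polyhedron with real coefficients separates $A$ from $B$.
\end{theorem}

\begin{proof}
Suppose that $P(\Gamma) \cap B = \emptyset$ with $\Gamma \subseteq C$ finite, and let $v$ be adherent to~$B$.
Choose $\varepsilon$ so that Lemma~\ref{lem:flag}(a) applies to all of $\Gamma$, and take $x \in B \cap N_\varepsilon(v)$.
Some $g \in \Gamma$ is negative at $x$, and this $g$ cuts $v$.

Suppose that $C$ does not exclude $B$.
The sets $B \cap P(\Gamma)$, for finite $\Gamma \subseteq C$, are nonempty and closed under finite intersections, so they all belong to some ultrafilter $\calU$.
Let $v$ be given by Lemma~\ref{lem:flag}(b).
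Since $B \in \calU$, it is adherent to~$B$.
For $g \in C$, the set $P(\{g\})$ belongs to $\calU$ and thus meets every $N_\varepsilon(v)$, so $\sgn_v(g) \geq 0$.

The criterion reads
\begin{equation}\label{eqn:criterion}
\bigwedge_{r=1}^m \forall v_1 \dots v_r ~
\Bigl( v \text{ is a flag} \land \forall \varepsilon>0 ~ \exists x \in B ~ x \in N_\varepsilon(v) \Bigr)
\Rightarrow \exists g \in C ~ \sgn_v(g)<0 .
\end{equation}
For the last claim, take for $C$ the set of forms that are nonnegative on $A$.
\end{proof}

\begin{remark}
A Boolean combination of linear inequalities with real coefficients separates $A$ from $B$ if and only if no flag is adherent to both.
One can thus decide whether two polynomial formulas have such a linear interpolant.
When $B$ is the complement of $A$, this is the semilinearity problem of~\cite{DGVV99}.
\end{remark}

\begin{proof}
By Lemma~\ref{lem:flag}(a), such a combination has a constant truth value on $N_\varepsilon(v)$ for small $\varepsilon$, so it cannot separate two sets to which $v$ is adherent.

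Conversely, suppose that none separates.
For each finite $\Gamma$, the set of pairs $(a,b) \in A \times B$ such that every form in $\Gamma$ has the same sign at $a$ and $b$ is then nonempty.
Take an ultrafilter containing these sets, and apply Lemma~\ref{lem:flag} to its two projections.
We get flags $v$ and $w$, adherent to $A$ and $B$ respectively, with $\sgn_v = \sgn_w$.
If they first differed at index $i$, a missing vector being read as $0$, then $\sgn_v$ and $\sgn_w$ would differ on $v_i - w_i$.
Thus $v=w$.
\end{proof}

\section{Reduction to one bound per cycle}
\label{sec:loops}

Since there is no best polyhedron to propagate, we propagate the set of all constraints that have a polyhedral proof.
A \emph{cone} is a subset of $\RR^m$ that contains $0$ and is closed under nonnegative linear combinations.
It need not be topologically closed.

For a relation $\tau$ and a set $C$ of forms, let
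\[ \Post_\tau(C) = \{ h \in \RR^m \mid h \geq 0 \text{ on } \tau(P(\Gamma)) \text{ for some finite } \Gamma \subseteq C \}. \]
This is a cone, because two witnesses $\Gamma$ can be merged.
It is monotone in $C$, and does not change if $C$ is replaced by the cone it generates.
Moreover $h \in \Post_\tau(C)$ if and only if $C$ excludes
\[ B_{\tau,h} = \{ x \mid \exists x' ~ (x,x') \in \tau \land h(x')<0 \}. \]
Hence \eqref{eqn:criterion} turns formulas for $\tau$ and $C$, possibly with parameters, into a formula for $\Post_\tau(C)$ with the same parameters.

Let $S$ be a set of locations that meets every cycle of $G$, self-loops included, and fix a finite set $C_s \subseteq \KK^m$ for each $s \in S$.
Define
\begin{equation}\label{eqn:propagation}
\begin{aligned}
D_k &= \{ h \mid h \geq 0 \text{ on } X_k \} \cap \bigcap_{j \to k} \Post_{\tau_{j,k}}(C_j) && \text{for all } k,\\
C_k &= D_k \cap \KK^m && \text{for } k \notin S.
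\end{aligned}
\end{equation}
The recursion is well founded because $G \setminus S$ is acyclic.

\begin{lemma}\label{lem:propagation}
There is a separating invariant $(P(\Gamma_k))_k$ over $\KK$ with $\Gamma_s = C_s$ for all $s \in S$ if and only if $C_s \subseteq D_s$ for all $s \in S$ and $C_{c_f}$ excludes $\RR^n$.
\end{lemma}

\begin{proof}
Take such an invariant.
If $\Gamma_j \subseteq C_j$ for all predecessors $j$ of $k$, then $\Gamma_k \subseteq D_k$, with the sets $\Gamma_j$ as witnesses.
By induction along a topological order of $G \setminus S$, we get $\Gamma_k \subseteq C_k$ for all $k$, and then $C_s \subseteq D_s$ for $s \in S$.
As $P(\Gamma_{c_f})$ is empty, $C_{c_f}$ excludes $\RR^n$.

Conversely, assume the two conditions, so that $C_k \subseteq D_k$ for all $k$.
Put $\Gamma_s = C_s$ for $s \in S$, and visit the locations $j \notin S$ in reverse topological order.
For each edge $j \to k$, the finite set $\Gamma_k \subseteq C_k$ is already defined, and each $h \in \Gamma_k$ has a finite witness in $C_j$ for $h \in \Post_{\tau_{j,k}}(C_j)$.
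Let $\Gamma_j$ be the union of all these witnesses.
If $j = c_f$, add a finite subset of $C_{c_f}$ that defines the empty set.

The edges leaving $j \notin S$ preserve the labeling by construction.
So do those leaving $s \in S$, because any witness is a subset of $C_s = \Gamma_s$.
Finally, $P(\Gamma_{c_f})$ is empty, and $\Gamma_k \subseteq D_k$ gives $X_k \subseteq P(\Gamma_k)$.
\end{proof}

\begin{theorem}\label{th:real}
Given a program, a set $S$ of locations meeting every cycle, and $K \geq 1$, one can decide whether there is a separating invariant over $\RR$ with at most $K$ constraints at each location of $S$, and any finite number elsewhere.

If $G$, $n$ and $K$ are fixed, and the program is given by quantifier-free formulas with integer polynomials in dense representation, this takes polynomial time.
\end{theorem}

\begin{proof}
Take as unknowns the $mK|S|$ coefficients of the forms in the sets $C_s$; smaller sets are padded with the zero form.
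Formulas for all $C_k$ and $D_k$, with these unknowns as parameters, follow from \eqref{eqn:criterion} and \eqref{eqn:propagation}.
The existence of values satisfying the condition of Lemma~\ref{lem:propagation} is thus a sentence in the theory of the reals.

The number of variables of this sentence in prenex form, and the number of copies of the input formulas in it, are bounded in terms of $G$, $n$ and $K$.
Sentences with a fixed number of variables are decided in polynomial time by cylindrical algebraic decomposition~\cite{Col75}.
\end{proof}

If the answer is positive, an invariant with algebraic coefficients is found by trying larger and larger bounds outside $S$.
The polynomial time bound concerns the decision only: by Remark~\ref{rem:examples}, every invariant may be exponentially large, even for one edge in the plane.

Call $G$ \emph{trim} if $c_f$ has no outgoing edge and every location lies on a walk from $c_0$ to $c_f$.
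For such graphs the hypothesis on $S$ cannot be weakened.
To see this, we place the parabola reduction of~\cite{Mon19} on a prescribed cycle.

\begin{theorem}\label{th:dichotomy}
Fix a trim graph $G$ and a set $S$ of locations.
The existence of a separating invariant over $\RR$ with at most $K$ constraints at each location of $S$ is decidable, for programs on $G$, if and only if $S$ meets every cycle.

If $S$ misses a cycle, the problem is undecidable over both $\RR$ and $\QQ$, for $n=5$ and any fixed $K \geq 1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:real}, only the last claim needs a proof.

\paragraph{Monniaux's loop}
Take a deterministic two-counter machine with configurations $(q,a,b)$, started at $(0,0,0)$.
On states $(q,a,b,t,y) \in \RR^5$, let $\rho$ be the relation that has guard $y=t^2$, performs one step of the machine, and maps $(t,y)$ to $(t+1,y+2t+1)$.
Let $x_0$ be the origin and $B = \{y<t^2\}$.
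Call a polyhedron \emph{good} if it contains $x_0$, is stable under $\rho$ and avoids $B$.

If the machine halts, the convex hull of the run from $x_0$ is rational and good, because by strict convexity its only points with $y \leq t^2$ are those of the run.
If it does not halt, the projection of a good polyhedron on $(t,y)$ would lie in $\{y \geq t^2\}$ and contain infinitely many points of the parabola, all of them vertices.
So a good polyhedron exists if and only if the machine halts.

\paragraph{Placing the loop in $G$}
Let $Z$ be a simple cycle that misses $S$.
Choose a shortest path $\pi$ from $c_0$ to $Z$, ending at $\ell$, and a shortest path $\pi'$ from $Z$ to~$c_f$.
Fix a rational point $x_1 \neq x_0$.
The initial set is $\{x_0\}$, and the relations are:
\begin{itemize}
\item $\rho$ on the edge of $Z$ that enters $\ell$;
\item $\{(x_0,x_0)\}$ on the last edge of $\pi$, if $\pi$ has an edge;
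\item $B \times \{x_1\}$ on the first edge of $\pi'$, and $\{(x_1,x_1)\}$ on its last edge if that is a different one;
\item the identity on the other edges of $Z$, $\pi$ and $\pi'$, and $\emptyset$ on all remaining edges.
\end{itemize}
This is consistent, since an edge common to $\pi$ and $\pi'$ has both ends outside $Z \cup \{c_f\}$ and receives the identity.

In a separating invariant, $I(\ell)$ contains $x_0$ and is included in every label on~$Z$.
It is thus stable under $\rho$, and it avoids $B$, since otherwise $x_1 \in I(c_f)$.
So it is good.
Conversely, if the machine halts, label $Z$ with a good rational polyhedron, $c_f$ with $\{-1 \geq 0\}$, and all other locations with one rational half-space that contains $x_0$ but not $x_1$.
This is a separating invariant with one constraint at each location of $S$.
\end{proof}

\section{Decidability for rational coefficients}
\label{sec:rat}

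The field of coefficients matters: $\{x^2 \leq 2\}$ is separated from its complement by a polyhedron, but not by a rational one.

\begin{theorem}\label{th:rational}
Given a program with an acyclic graph, one can decide whether it has a separating invariant over $\QQ$.
In particular, one can decide whether a rational polyhedron separates two given semialgebraic sets.
\end{theorem}

By Theorem~\ref{th:dichotomy} with $S=\emptyset$, the acyclic graphs are the only trim graphs for which this problem is decidable.

For a cone $D$, let $\rat(D)$ be the cone generated by $D \cap \QQ^m$.
With $S = \emptyset$ and $\KK=\QQ$, the equations \eqref{eqn:propagation} become
\begin{equation}\label{eqn:rational}
D_k = \{ h \mid h \geq 0 \text{ on } X_k \} \cap \bigcap_{j \to k} \Post_{\tau_{j,k}}(\rat(D_j)).
\end{equation}
We cannot evaluate this by quantifier elimination.
If $D$ is the cone of forms nonnegative on the unit disc, then $\rat(D)$ contains the rational tangents and no other tangent, so it is not semialgebraic.
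We shall instead compute semialgebraic overapproximations that are accurate on a requested subspace.

A linear subspace of $\RR^m$ is \emph{algebraic} if it has a basis with algebraic coordinates.
This is the case of the span of a semialgebraic set, and such a basis is then computable.
We write $\inter_W$ for the interior within a subspace $W$, and $\ri$ for the relative interior of a convex set.
Recall that a convex set has the same closure as its relative interior, and that convex sets with the same closure have the same relative interior~\cite[\S 6]{Roc70}.

\begin{definition}[Approximable cone]
An \emph{envelope} of a cone $C$ is a semialgebraic cone $E \supseteq C$.
It is \emph{tight} on a subspace $W$ if $C \cap W$ is dense in $E \cap W$ or, equivalently, if $\ri(E \cap W) \subseteq C$.
The cone $C$ is \emph{approximable} if there is an algorithm that, given an algebraic subspace $W$, returns an envelope of $C$ tight on $W$.
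\end{definition}

Semialgebraic cones are approximable.
An envelope contained in one that is tight on $W$ is itself tight on $W$, so by intersecting we get envelopes that are tight on finitely many given subspaces.
In the three lemmas that follow, the new algorithm is built effectively from the given ones.

\begin{lemma}\label{lem:weak}
For a cone $C$ to be approximable, it suffices that one can compute, for each algebraic $W$, an envelope $E$ with
\begin{equation}\label{eqn:weak}
\inter_W(E \cap W) \subseteq C.
\end{equation}
The intersection of two approximable cones is approximable.
\end{lemma}

\begin{proof}
Let $W_0 = W$.
Let $E_t$ be the intersection of envelopes satisfying \eqref{eqn:weak} for $W_0,\dots,W_t$, and let $W_{t+1} = \Span(E_t \cap W)$.
These subspaces decrease, so $W_{t+1} = W_t$ for some $t \leq m$.
Then $E_t \cap W = E_t \cap W_t$ spans $W_t$, and $\ri(E_t \cap W) = \inter_{W_t}(E_t \cap W_t) \subseteq C$.

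If $E$ and $E'$ are envelopes of $C$ and $C'$ tight on $W$, then $E \cap E'$ satisfies \eqref{eqn:weak} for $C \cap C'$.
\end{proof}

The next proof adapts to the faces of a cone the descent through rational subspaces that is used for finding rational points in convex semialgebraic sets~\cite{KP00,SZ10}.

\begin{lemma}\label{lem:rat}
If $D$ is approximable, so is $\rat(D)$.
\end{lemma}

\begin{proof}
Let $W$ be given.
For a cone $E$, put
\[ F(E) = \{ a \in E \mid \exists b \in E ~ a+b \in W \}. \]
This cone is monotone in $E$, contains $E \cap W$, and has three properties.
\begin{enumerate}
\item[(i)] If $a,b \in E$ and $a+b \in F(E)$, then $a,b \in F(E)$.
This follows from the definition.
\item[(ii)] $E \cap \Span F(E) = F(E)$.
Indeed, if $c = a-a'$ with $c \in E$ and $a,a' \in F(E)$, apply (i) to $c+a'$.
\item[(iii)] $\ri(E \cap W) \subseteq \ri F(E)$.
Indeed, let $w \in \ri(E \cap W)$, and pick $a \in \ri F(E)$ and $b \in E$ with $a+b \in W$; then $b \in F(E)$.
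For small $\varepsilon>0$ we have $w-\varepsilon(a+b) \in E \cap W$, so $w - \varepsilon a \in F(E)$.
Thus $w \in F(E) + \ri F(E) \subseteq \ri F(E)$.
\end{enumerate}

We maintain an envelope $E$ of $\rat(D)$, initially $\RR^m$.
Compute $V = \Span F(E)$ and $V' = \Span(V \cap \QQ^m)$.
Equations for $V'$ are obtained by expanding the equations of $V$ over a $\QQ$-basis of a number field containing their coefficients.
Compute an envelope $E_V$ of $D$ tight on $V$, and let
\[ E' = \{ a \in E \cap E_V \mid a \notin V \text{ or } a \in V' \}. \]
This set contains $0$ and is stable under positive scaling.
It is also stable under addition: if $a,b \in E'$ and $a+b \in V$, then $a,b \in V$ by (ii) and (i), hence $a,b \in V'$ and $a+b \in V'$.
It is thus a semialgebraic cone.
It contains $D \cap \QQ^m$, so it is an envelope of $\rat(D)$.
Moreover
\[ F(E') \subseteq F(E) \cap E' \subseteq V' \cap E_V. \]

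If $\Span F(E') \neq V$, start again with $E'$ in place of $E$.
The dimension of $V$ drops, so this happens at most $m$ times.
Otherwise $V' = V$, so the rational points are dense in $V$.
The set $\ri F(E')$ is open in $V$ and included in $E_V$, hence included in $D$ by tightness.
Each of its points is a convex combination of its rational points, so it is included in $\rat(D)$.
By (iii), $E'$ is tight on $W$.
\end{proof}

The main step is to cross an edge.
Infinitely many flags must be cut, and each might call for tightness on a different subspace.
We show that finitely many subspaces suffice.

\begin{lemma}\label{lem:post}
If $C$ is approximable and $\tau$ is semialgebraic, then $\Post_\tau(C)$ is approximable.
\end{lemma}

\begin{proof}
Let $W$ be given.
We compute an envelope of $\Post_\tau(C)$ as required by Lemma~\ref{lem:weak}.

\paragraph{The algorithm}
Enumerate all algebraic subspaces $W_1, W_2, \dots$, and compute envelopes $E_1 \supseteq E_2 \supseteq \cdots$ of $C$ such that $E_t$ is tight on $W_1,\dots,W_t$.
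By Theorem~\ref{th:criterion}, $\Post_\tau(E_t)$ is a computable envelope of $\Post_\tau(C)$.
Let
\[ U_t = \inter_W(\Post_\tau(E_t) \cap W), \]
and let $Z_t$ be the set of flags adherent to $B_{\tau,h}$ for some $h \in U_t$.
Both sets decrease with $t$.

Call a flag $v = (v_1,\dots,v_r)$ \emph{certified} at stage $t$ if there are $s \leq t$, $j \leq r$ and $g \in E_t \cap W_s$ such that
\begin{equation}\label{eqn:certified}
v_1,\dots,v_{j-1} \text{ are orthogonal to } W_s \quad\text{and}\quad \scal{g,v_j} < 0.
\end{equation}
Since $C \cap W_s$ is dense in $E_t \cap W_s$, one can then choose $g$ in $C \cap W_s$.
A certified flag is therefore cut by a form in $C$, and stays certified at later stages.

Let $Y_t$ be the set of flags in $Z_t$ that are not certified at stage $t$.
The sets $Y_t$ are semialgebraic, computable and decreasing; flags of different lengths are kept in separate components.
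The algorithm returns $\Post_\tau(E_t)$ for the first $t$ such that $Y_t$ is empty.
At that stage, for each $h \in U_t$, all flags adherent to $B_{\tau,h}$ are cut by forms in $C$.
Theorem~\ref{th:criterion}, which holds for arbitrary $C$, gives $U_t \subseteq \Post_\tau(C)$, as required.

\paragraph{Countably many forms in $E_t$ cut all flags in $Z_t$}
Let $H$ be a countable dense subset of $U_t$.
For each $h \in H$, choose a finite subset of $E_t$ witnessing $h \in \Post_\tau(E_t)$, and let $\Delta_t$ be the union of these subsets.
As $U_t$ is open in $W$, each of its points is a convex combination of points of $H$.
Thus $U_t \subseteq \Post_\tau(\Delta_t)$.
By Theorem~\ref{th:criterion}, every flag in $Z_t$ is cut by a form in the countable set $\Delta_t$.

\paragraph{The algorithm terminates}
Suppose that no $Y_t$ is empty.
From some stage $t_0$ on, the dimension of $Y_t$ is a constant $d \geq 0$.
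Partition $Y_{t_0}$ into finitely many semialgebraic connected analytic submanifolds $M$, each made of flags of one length.
Such a partition exists for any semialgebraic set and needs only algebraic coefficients, since the decomposition into Nash cells holds over every real closed field~\cite[Prop.~2.9.10]{BCR98}.
For each $M$, and each $j$ up to the length of its flags, the subspace
\[ W_{M,j} = \{ g \mid \forall v \in M ~ \forall i<j ~ \scal{g,v_i}=0 \} \]
is semialgebraic, hence algebraic.
Take $t \geq t_0$ such that all these subspaces occur among $W_1,\dots,W_t$.

Since $Y_t \subseteq Y_{t_0}$ still has dimension $d$, it contains a nonempty open subset $O$ of some $M$.
By the previous paragraph, $O$ is covered by the countably many sets
\[ O_{g,j} = \{ v \in O \mid \scal{g,v_1} = \dots = \scal{g,v_{j-1}} = 0,\ \scal{g,v_j}<0 \}, \qquad g \in \Delta_t. \]
By Baire's theorem, some $O_{g,j}$ is dense in a nonempty open subset of $M$.
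For $i<j$, the analytic function $v \mapsto \scal{g,v_i}$ vanishes on that open set, hence on all of the connected manifold $M$.
So $g \in E_t \cap W_{M,j}$.
The flags in the nonempty set $O_{g,j}$ then satisfy \eqref{eqn:certified} with $W_s = W_{M,j}$, which contradicts $O \subseteq Y_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rational}]
By Lemma~\ref{lem:propagation}, an invariant exists if and only if $D_{c_f} \cap \QQ^m$ excludes $\RR^n$.
By Farkas' lemma, this means that the constant form $-1$ belongs to the cone $D_{c_f}$.

Applying Lemmas~\ref{lem:weak}, \ref{lem:rat} and~\ref{lem:post} to \eqref{eqn:rational} in topological order gives an approximation algorithm for each $D_k$.
Compute an envelope $E$ of $D_{c_f}$ that is tight on the line $W$ of constant forms.
Every cone within a line is closed, so $E \cap W = D_{c_f} \cap W$.
It remains to test whether $-1 \in E$.
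\end{proof}

It is essential here that the number of constraints be free.
The following construction is in the spirit of the universality of nested polytopes~\cite{DHM19}, and is short because the obstacle may be curved.

\begin{remark}\label{rem:h10}
Hilbert's tenth problem over $\QQ$ reduces to the following problem: given semialgebraic $A$, $B$ and an integer $d$, does a rational polyhedron with at most $d$ constraints separate $A$ from $B$?
Recent preprints~\cite{OAI26,BB26} prove the former undecidable.
\end{remark}

\begin{proof}
Let $f$ be an integer polynomial in $r$ variables, and let $d = 2r+1$.
Then $f$ has a rational zero if and only if there is a rational point in
\[ V = \Bigl\{ u \in [0,1]^d \Bigm| \textstyle\sum_i u_i = 1,\ u_d>0,\ f\bigl(\frac{u_1-u_2}{u_d},\dots,\frac{u_{2r-1}-u_{2r}}{u_d}\bigr)=0 \Bigr\}. \]
Work in $\RR^{2d}$, with coordinates $(x_i,y_i)_{1 \leq i \leq d}$.
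For $u \in \RR^d$, let $p(u)$ be the point with $(x_i,y_i) = (1-u_i,-u_i)$.
Let $A$ be the nonnegative orthant, and let
\[ B = \bigcup_i \{x_i=y_i<0\} \cup \{ p(u) \mid u \notin V,\ \textstyle\sum_i u_i \geq 1 \} \cup \{ -p(u) \mid u \notin V,\ \sum_i u_i \leq 1 \}. \]

A form that is nonnegative on $A$ has nonnegative coefficients, including its constant term.
Consider the points with $x_i=y_i=-\varepsilon$ and all other coordinates equal to $1$, for $\varepsilon \to 0^+$.
To avoid them, a separating polyhedron needs a nonzero constraint in $x_i$ and $y_i$ alone, with no constant term.
If it is rational and has at most $d$ constraints, it is therefore
\[ P_s = \{ \forall i ~ s_i x_i + (1-s_i) y_i \geq 0 \} \]
for some rational $s \in [0,1]^d$.
Any such $P_s$ contains $A$ and avoids the sets $\{x_i=y_i<0\}$.

The $i$-th constraint takes the value $s_i-u_i$ at $p(u)$.
If $s \notin V$, then both $p(s)$ and $-p(s)$ lie in $P_s$, and one of them lies in $B$.
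If $s \in V$, then $p(u) \in P_s$ and $\sum_i u_i \geq 1$ force $u=s \in V$, and likewise for $-p(u)$.
So $P_s$ separates $A$ from $B$ if and only if $s \in V$.
\end{proof}

\section{Perspectives}
The absence of a best polyhedral abstraction is often a reason for treating nonlinear guards heuristically.
Over real variables, it does not by itself cause undecidability.
The cone of constraints that have a polyhedral proof can take the place of the missing best polyhedron.
With real coefficients it can be computed along loop-free code, and with rational coefficients it can be approximated well enough to decide the existence of a proof.

Our algorithms are not meant to be practical.
The number of quantifier alternations in Theorem~\ref{th:real} grows with the length of the paths, and we do not know the exact complexity even for one edge in variable dimension.
For rational coefficients we have proved no complexity bound; it would be interesting to know whether polynomial time is again possible for a fixed graph and dimension.
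Finally, Theorem~\ref{th:dichotomy} classifies graphs with arbitrary semialgebraic relations on their edges.
It does not say which restricted families of loops could also do without a bound.

\end{document}
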